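# Bounds on the total weight and the peak height in least squares grain-size distribution fitting

Claude

*Autonomous unpublished manuscript*

**MSC:** 65D10, 41A29, 41A44, 62P12

**Keywords:** Nonlinear least squares data fitting; Mixture of lognormal components; Nonnegative weights; Maximum principle; Gradient descent

## Abstract

A nonnegative curve is fitted by a sum of $I$ normal functions with nonnegative weights. For the integrated squared error on the real line, it is proved that at every local minimum or stationary point the weights add up to at most $\sqrt2$ times the area under the curve, and the fit is at most $\sqrt2$ times as high as the curve. The bounds do not depend on $I$, the centers or the widths, and they extend to all $L^p$ norms. The bound on the weights is best possible for every $I$ when the widths are restricted from below. For data on finitely many equally spaced nodes, the fitted total and height on the nodes obey the same bounds with constant $4$ for arbitrary log-concave components, and $4$ is best possible in that class. The constant drops to $1.42$ for normal components that are resolved by the nodes and lie well inside their range.

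## 1. Introduction

The grain-size curve of a sediment often has several peaks, which are attributed to different sources and modes of transport. To separate them, the curve is fitted by a sum of simple components, such as Weibull functions [2] or lognormal functions [1]. In the variable $x=\ln t$, where $t$ is the grain size, the lognormal model is

$$
f(x)=\sum_{i=1}^I c_i\,g(x;a_i,\delta_i),\qquad 
g(x;a,\delta)=\frac1{\sqrt{2\pi}\,\delta}\exp\left[-\frac{(x-a)^2}{2\delta^2}\right]. \tag{1.1}
$$

Chen, Lv and Qiao [1] compute least squares (LS) fits of this model by the gradient descent (GD) method, and they read $c_i$ as the percentage of component $i$ in the sample. However, nothing in the LS criterion makes the weights add up to $100\%$. The components overlap, and their widths may differ by orders of magnitude, so an excess at one scale might compound with excesses at the others. This raises two questions:

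(1) Can the fitted percentages add up to arbitrarily more than $100\%$ as $I$ grows?

(2) Can the fitted curve have peaks arbitrarily higher than any in the data?

The theory for this model in [1,3] concerns the existence and computation of the LS solution. The same criterion is used for density estimation in [4]. The results closest to the first question are those of Slawski and Hein [5] and Meinshausen [6] on nonnegative LS. They control the coefficients through the distance from the origin to the convex hull of the normalized components. For $I$ well separated normal functions this distance is about $I^{-1/2}$, so the resulting bounds deteriorate with $I$.

The second question is classical for linear LS. For splines, the maximum norm of the LS projector was bounded in terms of the mesh ratio by Douglas, Dupont and Wahlbin [7], and independently of the knots by Shadrin [8]. Hangelbroek, Narcowich, Sun and Ward [9] obtained $L^p$ bounds for certain kernels of Sobolev type with quasi-uniform centers. For normal functions with arbitrary centers and signed weights, no uniform bound exists (Example 6.4). We know of no earlier bound for nonnegative weights that is independent of $I$, the centers and the widths.

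In this paper both questions are answered in the negative, for nonnegative weights and for either continuous or equally spaced data. The main new step is a maximum principle with the sharp constant $\sqrt2$ for sums of normal functions of arbitrary widths (Lemma 3.3). The passage from a maximum principle to a bound on mass follows the classical theory of equilibrium measures and balayage [10]. The truncation used for other norms is standard in interpolation theory [11].

Section 2 describes the LS problem. Section 3 gives the main theorem (Theorem 3.1), a convergence theorem and their proofs. Section 4 treats equally spaced nodes, and Section 5 treats the GD method. Section 6 examines the constants and the hypotheses, and Section 7 states what remains open.

## 2. The least squares problem

Write $g_i=g(\cdot\,;a_i,\delta_i)$. We consider two forms of the problem.

In the *continuous problem* the datum is a nonnegative function $y\in L^2(\mathbb R)$, for instance a histogram, and $\int u$ denotes the integral of $u$ over $\mathbb R$.

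In the *discrete problem* the data are values $y(x_j)\ge0$ at the nodes $x_j=x_1+(j-1)h$, $1\le j\le m$, which correspond to size classes in geometric progression. All functions are then restricted to the nodes, and $\int u$ denotes $h\sum_j u(x_j)$.

In both cases put $\langle u,v\rangle=\int uv$, and let $\|\cdot\|_p$ be the corresponding $L^p$ norm. The error and its derivatives with respect to the weights are

$$
E=\tfrac12\|f-y\|_2^2,\qquad \frac{\partial E}{\partial c_k}=\langle f-y,g_k\rangle . \tag{2.1}
$$

**Definition 2.1.** Let $w\ge0$ be a function with $\langle w,g_k\rangle<\infty$ for all $k$. A sum $f=\sum c_ig_i$ with all $c_i\ge0$ is *subordinate* to $w$, written $f\lhd w$, if

$$
\langle f,g_k\rangle\le\langle w,g_k\rangle\qquad\text{whenever } c_k>0 .
$$

By (2.1), $f\lhd y$ says that the error cannot be reduced by lowering a single weight. This holds at every stationary point of $E$ with nonnegative weights. It also holds at every local minimum over $c_i\ge0$, whether the centers and widths are free, constrained or prescribed.

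The relation $f\lhd w$ is preserved when $w$ is increased, and when both sides are multiplied by a positive constant. Moreover, $f\lhd0$ implies $f=0$.

## 3. Bounds for a sum of $I$ weighted normal functions

The two theorems of this section concern the continuous problem. Put $\Delta=\max_i\delta_i$.

**Theorem 3.1.** *Let $f$ be a sum (1.1) with $f\lhd y$.*

(a) *For all $I$, all centers and all widths,*

$$
\sum_{i=1}^I c_i\le\sqrt2\int y,\qquad \|f\|_p\le\sqrt2\,\|y\|_p\quad(1\le p\le\infty).
$$

(b) *Let $\lambda\in\mathbb R$ and $K_\lambda=\sqrt2\,e^{\lambda^2\Delta^2}$. For every convex function $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(0)=0$,*

$$
\int\Psi\big(e^{\lambda x}f/K_\lambda\big)\le\int\Psi\big(e^{\lambda x}y\big).
$$

(c) *For every interval $J$,*

$$
\int_J f\le\sqrt2\int y(x)\exp\left[-\frac{\operatorname{dist}(x,J)^2}{4\Delta^2}\right]dx .
$$

Taking $\Psi(s)=s$ in (b) bounds the moment of order $\lambda$ of the fitted grain size $t=e^x$. Part (c) bounds the fitted content of a size fraction by the measured content in and near it.

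The next theorem shows that the percentages do add up correctly in the limit of good fits.

**Theorem 3.2.** *Suppose that $y$ is also integrable. Let $f_n\lhd y$ be sums of the form (1.1), with any numbers of components, such that $\|f_n-y\|_2\to0$. Then $\|f_n-y\|_1\to0$. In particular, the sum of the weights of $f_n$ tends to $\int y$.*

The proofs rest on three lemmas. The first is the maximum principle.

**Lemma 3.3.** *In the continuous problem, if $\phi=\sum b_ig_i$ and $\phi\lhd e^{\lambda x}$, then $\phi(x)\le K_\lambda e^{\lambda x}$ for all $x$.*

**Proof.** Discard the components with $b_i=0$, and assume that some remain. After translating and multiplying $\phi$ by a constant, it suffices to prove $\phi(0)\le K_\lambda$. Put

$$
\beta_i=\delta_i^{-2},\qquad \alpha_i=a_i\beta_i,\qquad 
e_i(x)=\frac{g_i(x)}{g_i(0)}=e^{\alpha_ix-\beta_ix^2/2},\qquad 
p_i=\frac{b_ig_i(0)}{\phi(0)} .
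$$

Then $\sum p_i=1$ and $\phi=\phi(0)\sum p_ie_i$. Let $M_{ik}=\langle e_i,e_k\rangle/\langle e^{\lambda x},e_k\rangle$. The hypothesis reads $\phi(0)\sum_ip_iM_{ik}\le1$ for every $k$, so by Jensen's inequality

$$
\ln\phi(0)+\sum_ip_i\ln M_{ik}\le0\qquad\text{for every }k. \tag{3.1}
$$

Since $\int e^{\alpha x-\beta x^2/2}dx=\sqrt{2\pi/\beta}\;e^{\alpha^2/(2\beta)}$, we have

$$
\ln M_{ik}=\frac12\ln\frac{\beta_k}{\beta_i+\beta_k}+\frac{(\alpha_i+\alpha_k)^2}{2(\beta_i+\beta_k)}-\frac{(\alpha_k+\lambda)^2}{2\beta_k}.
$$

Weighting by $\beta_k$ and symmetrizing clears the denominators in the last two terms:

$$
\begin{aligned}
\beta_k\ln M_{ik}+\beta_i\ln M_{ki}
&=\frac{\beta_k}2\ln\frac{\beta_k}{\beta_i+\beta_k}+\frac{\beta_i}2\ln\frac{\beta_i}{\beta_i+\beta_k}+(\alpha_i-\lambda)(\alpha_k-\lambda)-2\lambda^2\\
&\ge-\frac{\beta_i+\beta_k}2\ln2+(\alpha_i-\lambda)(\alpha_k-\lambda)-2\lambda^2 .
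\end{aligned}
$$

The inequality uses $s\ln s+(1-s)\ln(1-s)\ge-\ln2$ for $0<s<1$.

Multiply by $p_ip_k$ and sum over $i$ and $k$. With $\bar\alpha=\sum p_i\alpha_i$ and $\bar\beta=\sum p_i\beta_i$, this gives

$$
2\sum_{i,k}p_ip_k\beta_k\ln M_{ik}\ge-\bar\beta\ln2+(\bar\alpha-\lambda)^2-2\lambda^2 .
$$

On the other hand, multiplying (3.1) by $2p_k\beta_k$ and summing shows that the left side is at most $-2\bar\beta\ln\phi(0)$. Therefore $\ln\phi(0)\le\frac12\ln2+\lambda^2/\bar\beta$. Since $\bar\beta\ge\Delta^{-2}$, the lemma follows. $\square$

The next two lemmas hold in both the continuous and the discrete problem, for any nonzero, nonnegative, bounded and integrable components $g_i$. Every function placed to the right of $\lhd$ is assumed to be as in Definition 2.1.

Given such a function $w$ and bounds $\bar b_k\in[0,\infty]$, consider the problem of minimizing

$$
\tfrac12\Big\|\sum b_ig_i\Big\|_2^2-\sum b_i\langle w,g_i\rangle\qquad\text{subject to } 0\le b_k\le\bar b_k .
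$$

A minimizer exists, because $\|\sum b_ig_i\|_2^2\ge\sum b_i^2\|g_i\|_2^2$ for nonnegative $b_i$. By the first-order conditions, the corresponding function $\phi=\sum b_ig_i$ satisfies

$$
\phi\lhd w,\qquad\text{and}\qquad\langle\phi,g_k\rangle\ge\langle w,g_k\rangle\quad\text{whenever } b_k<\bar b_k. \tag{3.2}
$$

**Lemma 3.4.** *Let $f=\sum c_ig_i$ and $f\lhd y$.*

(i) *If $y=y_1+y_2$ with $y_1,y_2\ge0$, then $f=f_1+f_2$ with $f_1\lhd y_1$ and $f_2\lhd y_2$.*

(ii) *For every $w\ge0$ there is a sum $\phi\lhd w$ of the same components such that $\langle f,w\rangle\le\langle y,\phi\rangle$.*

**Proof.** (i) Let $f_1=\sum b_ig_i$ be given by (3.2) with $w=y_1$ and $\bar b_k=c_k$. Put $f_2=\sum(c_i-b_i)g_i$. If $c_k-b_k>0$, then $c_k>0$ and $\langle f_1,g_k\rangle\ge\langle y_1,g_k\rangle$. Hence

$$
\langle f_2,g_k\rangle\le\langle y,g_k\rangle-\langle y_1,g_k\rangle=\langle y_2,g_k\rangle .
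$$

(ii) Use (3.2) with $\bar b_k=\infty$ if $c_k>0$, and $\bar b_k=0$ otherwise. Then

$$
\langle f,w\rangle=\sum c_k\langle w,g_k\rangle\le\langle f,\phi\rangle=\sum b_k\langle f,g_k\rangle\le\sum b_k\langle y,g_k\rangle=\langle y,\phi\rangle .\qquad\square
$$

**Lemma 3.5.** *Let $\omega$ be a positive function and $K>0$. Suppose that, both for $w=\omega$ and for $w=1/\omega$, every sum $\phi\lhd w$ satisfies $\phi\le Kw$. Then $f\lhd y$ implies*

$$
\int\Psi(\omega f/K)\le\int\Psi(\omega y)
$$

*for every $\Psi$ as in Theorem 3.1(b).*

**Proof.** Fix $s\ge0$. Apply Lemma 3.4(i) with $y_1=\min(y,s/\omega)$ and $y_2=(y-s/\omega)_+$. Since $f_1\lhd s/\omega$, the hypothesis gives $\omega f_1\le Ks$.

Lemma 3.4(ii), applied to $f_2\lhd y_2$ with $w=\omega$, gives a sum $\phi\lhd\omega$ such that

$$
\langle f_2,\omega\rangle\le\langle y_2,\phi\rangle\le K\langle y_2,\omega\rangle .
$$

Consequently

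$$
\int(\omega f/K-s)_+\le\frac1K\int\omega f_2\le\int\omega y_2=\int(\omega y-s)_+ .
$$

Every admissible $\Psi$ has the form $\Psi(u)=\int_{[0,\infty)}(u-s)_+\,d\mu(s)$ with a positive measure $\mu$. Integrating the last inequality against $\mu$ completes the proof. $\square$

**Proof of Theorem 3.1.** Since $K_\lambda=K_{-\lambda}$, Lemma 3.3 verifies the hypothesis of Lemma 3.5 for $\omega=e^{\lambda x}$. This proves (b).

Taking $\lambda=0$ and $\Psi(s)=s^p$ gives (a) for $p<\infty$; note that $\|f\|_1=\sum c_i$. For $p=\infty$, apply Lemma 3.3 to $f\lhd\|y\|_\infty$.

For (c), let $w$ be the indicator function of $J$ and take $\phi$ from Lemma 3.4(ii). Since $\phi\lhd1$, we have $\phi\le\sqrt2$. Suppose that $x$ lies at distance $d>0$ to the right of the right endpoint $\xi$ of $J$. For every $\mu>0$ we have $w(u)\le e^{-\mu(u-\xi)}$ for all $u$. Lemma 3.3 then gives

$$
\phi(x)\le\sqrt2\,e^{\mu^2\Delta^2-\mu d}.
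$$

The choice $\mu=d/(2\Delta^2)$ yields $\phi(x)\le\sqrt2\,e^{-d^2/(4\Delta^2)}$. Points to the left of $J$ are treated in the same way. Now (c) follows from $\int_Jf\le\langle y,\phi\rangle$. $\square$

**Proof of Theorem 3.2.** Let $A=\int y$, and fix $\rho>0$ and $0<\eta<1$. Write $f_n=u_n+v_n$, where $u_n$ collects the components with $\int_{-\rho}^{\rho}g_i\ge\eta$ and $v_n$ collects the others.

The centers and widths occurring in $u_n$ are bounded in terms of $\rho$ and $\eta$. By Theorem 3.1(a), the weights of $f_n$ add up to at most $\sqrt2A$. Hence there is $R\ge\rho$ such that, for all $n$,

$$
\int_{|x|>R}u_n\le\eta,\qquad\int_{-\rho}^{\rho}v_n\le\sqrt2A\eta .
$$

For a component $g_k$ of $v_n$ with positive weight, $\langle v_n,g_k\rangle\le\langle y-u_n,g_k\rangle$. Thus $v_n\lhd(y-u_n)_+$, and Theorem 3.1(a) gives

$$
\int v_n\le\sqrt2\int(y-u_n)_+\le\sqrt2\left(\int_{|x|>\rho}y+\sqrt{2\rho}\,\|y-f_n\|_2+\sqrt2A\eta\right).
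$$

Splitting the integral at $|x|=R$ also gives

$$
\|f_n-y\|_1\le\sqrt{2R}\,\|f_n-y\|_2+\int_{|x|>\rho}y+\eta+\int v_n .
$$

It follows that

$$
\limsup_{n\to\infty}\|f_n-y\|_1\le(1+\sqrt2)\int_{|x|>\rho}y+(1+2A)\eta .
$$

The right side can be made arbitrarily small. $\square$

**Remark 3.6.** For isotropic normal functions on $\mathbb R^d$, the term $\frac12\ln\frac{\beta_k}{\beta_i+\beta_k}$ in the proof of Lemma 3.3 is multiplied by $d$, and products of the $\alpha_i$ and $\lambda$ become scalar products. So Theorem 3.1(a) holds there with $2^{d/2}$ in place of $\sqrt2$.

## 4. Data on equally spaced nodes

On a finite set of nodes, a component may be narrower than the spacing, or it may be cut off by the ends of the range. A uniform bound still holds, and it does not require the components to be normal.

Call a nonnegative function $g$ on the nodes *log-concave* if it is positive exactly on a nonempty set of consecutive nodes and $g(x_j)^2\ge g(x_{j-1})g(x_{j+1})$ for $1<j<m$. Sampled normal functions have this property. So do Weibull densities when they are expressed in the variable $x=\ln t$.

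**Theorem 4.1.** *In the discrete problem, let $f=\sum c_ig_i$ and $f\lhd y$. Then*

$$
\int\Psi(f/K)\le\int\Psi(y),\qquad\|f\|_p\le K\|y\|_p\quad(1\le p\le\infty),
$$

*for every $\Psi$ as in Theorem 3.1(b), in each of the following cases.*

(a) *The $g_i$ are arbitrary log-concave functions on the nodes, and $K=4$.*

(b) *The $g_i$ are normal functions with $\delta_i\ge h$ and $[a_i-3\delta_i,a_i+3\delta_i]\subset[x_1,x_m]$, and $K=1.42$. In this case also $\sum c_i\le1.43\,h\sum_jy(x_j)$.*

**Proof.** By Lemma 3.5 with $\omega=1$, it suffices to show that $\phi=\sum b_ig_i\lhd1$ implies $\phi\le K$ on the nodes. This also settles the case $p=\infty$.

(a) Fix a node at which $\phi$ is positive. Label the nodes by consecutive integers so that this node is $0$, and extend all functions by zero. For the indices with $b_ig_i(0)>0$, put

$$
e_i=\frac{g_i}{g_i(0)},\qquad m_i=\sum_ne_i(n),\qquad p_i=\frac{b_ig_i(0)}{\phi(0)},\qquad H=\sum_ip_i\frac{e_i}{m_i}.
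$$

Then $\phi\ge\phi(0)\sum p_ie_i$, and $H$ is a probability vector. The hypothesis $\phi\lhd1$ gives $\sum_n\phi(n)H(n)\le1$.

Log-concavity implies $e_i(n+l)\le e_i(n)e_i(l)$ for $n,l\ge0$. This is the "new better than used" inequality of reliability theory [12]. Summing over $l\ge0$ gives $\sum_{l\ge n}e_i(l)\le m_ie_i(n)$. The same argument applies on the negative side. Hence

$$
\phi(n)\ge\phi(0)\sum_{l\ge n}H(l)\quad(n\ge0),\qquad
\phi(n)\ge\phi(0)\sum_{l\le n}H(l)\quad(n<0).
$$

With $\theta=\sum_{n\ge0}H(n)$, we obtain

$$
1\ge\sum_n\phi(n)H(n)\ge\phi(0)\,\frac{\theta^2+(1-\theta)^2}{2}\ge\frac{\phi(0)}4 .
$$

(b) Let $g=g(\cdot\,;a,\sigma)$ with $\sigma\ge h/\sqrt2$ and $[a-3\sigma,a+3\sigma]\subset[x_1,x_m]$. Continue the nodes to an infinite lattice. By Poisson summation,

$$
\Big|h\sum_{j\in\mathbb Z}g(x_j)-1\Big|\le2\sum_{n\ge1}e^{-\pi^2n^2}<0.00011 .
$$

By monotonicity of the tails, the added nodes contribute at most $\int_{|x-a|>3\sigma}g\,dx<0.0027$. Therefore

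$$
0.997<h\sum_{j=1}^m g(x_j)<1.00011. \tag{4.1}
$$

Each product $g_ig_k$ is a multiple of such a function $g$. Indeed, its center lies between $a_i$ and $a_k$, and its width lies between $h/\sqrt2$ and $\min(\delta_i,\delta_k)$.

Apply (4.1) to $g_ig_k$ and to $g_k$. It shows that $\phi\lhd1$ in the discrete sense implies $\phi\lhd1.00011/0.997$ in the continuous sense. Lemma 3.3 now gives $\phi<1.42$.

Finally, (4.1) gives $0.997\sum c_i\le h\sum_jf(x_j)$, which proves the last assertion. $\square$

## 5. Application to the gradient descent method

In this section we return to the continuous problem. The GD method is stopped before a stationary point is reached, so it is useful to have bounds that hold at every iterate.

**Proposition 5.1.** *Let $f$ be any sum (1.1) with nonnegative weights, and put $\varepsilon_k=\max(\partial E/\partial c_k,0)$. Then*

$$
\sum_ic_i\le\sqrt2\int y+2\sqrt\pi\sum_k\delta_k\varepsilon_k,\qquad
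\|f\|_\infty\le\sqrt2\Big(\|y\|_\infty+\max_k\varepsilon_k\Big).
$$

**Proof.** By (2.1), $f$ is subordinate to the constant $\|y\|_\infty+\max_k\varepsilon_k$. So the second bound follows from Lemma 3.3.

For the first bound, take $\phi$ from (3.2) with $w=1$ and all $\bar b_k=\infty$. Then $\phi\le\sqrt2$, and $\langle\phi,g_k\rangle\ge1$ for all $k$. If $b_k>0$, then $b_k\|g_k\|_2^2\le\langle\phi,g_k\rangle\le1$, so $b_k\le2\sqrt\pi\,\delta_k$. It remains to use

$$
\sum_ic_i\le\langle f,\phi\rangle=\langle y,\phi\rangle+\sum_kb_k\frac{\partial E}{\partial c_k}.\qquad\square
$$

So far only the derivatives with respect to the weights have been used. For one component, stationarity in the width lowers the constant, but it does not remove the excess.

**Proposition 5.2.** *Let $I=1$. At a stationary point of $E$ in all three parameters with $c_1>0$,*

$$
c_1\le\sqrt2\,e^{-1/4}\int y,\qquad\sqrt2\,e^{-1/4}\approx1.101 .
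$$

*This constant is best possible.*

**Proof.** We may assume $a_1=0$ and $\delta_1=1$. Stationarity in $c_1$ and $\delta_1$ makes $f-y$ orthogonal to $g_1$ and $x^2g_1$. Put $u=e^{1/4-x^2/2}$ and

$$
\phi=u(1-\ln u)=\Big(\frac34+\frac{x^2}2\Big)u .
$$

Then $\phi\le1$, and $\phi$ is a linear combination of $g_1$ and $x^2g_1$. Hence

$$
\int y\ge\langle y,\phi\rangle=c_1\langle g_1,\phi\rangle=c_1e^{1/4}/\sqrt2 .
$$

For sharpness, take even data $y$ of unit area, concentrated near $\pm1/\sqrt2$, with $\langle y,(x^2-\frac12)g_1\rangle=0$. Then $a_1=0$, $\delta_1=1$ and $c_1=\sqrt2\int ye^{-x^2/2}$ form a stationary point. As the data concentrate, $c_1\to\sqrt2\,e^{-1/4}$. $\square$

## 6. Examples

**Example 6.1 (the constant $\sqrt2$ is sharp for every $I$).** In the continuous problem, impose $\delta_i\ge1$ and let $y=g(\cdot\,;0,\epsilon)$ with $0<\epsilon<1$. Put

$$
f=c\,g(\cdot\,;0,1),\qquad c=\sqrt{2/(1+\epsilon^2)} .
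$$

For $\delta\ge1$ and any $a$,

$$
\sqrt{2\pi}\,\langle f-y,g(\cdot\,;a,\delta)\rangle
=\frac{c\,e^{-a^2/(2\delta^2+2)}}{\sqrt{\delta^2+1}}-\frac{e^{-a^2/(2\delta^2+2\epsilon^2)}}{\sqrt{\delta^2+\epsilon^2}}\ge0 ,
$$

because $(\delta^2+1)/(\delta^2+\epsilon^2)\le c^2$. Equality holds at $a=0$, $\delta=1$. So every admissible sum $\tilde f$ satisfies $\langle f-y,\tilde f-f\rangle\ge0$. Hence $f$ is the global LS fit for every $I$. Its total weight tends to $\sqrt2=\sqrt2\int y$ as $\epsilon\to0$.

**Example 6.2 (height and moments).** Take one prescribed component $g_1=g(\cdot\,;0,\Delta)$. The optimal weight is $c_1=2\sqrt\pi\,\Delta\langle y,g_1\rangle$.

If $y$ is the indicator function of $[-L,L]$, then $f(0)\to\sqrt2$ as $L\to\infty$. If $y$ has unit area and concentrates at $-\lambda\Delta^2$, then

$$
\int e^{\lambda x}f\Big/\int e^{\lambda x}y\longrightarrow\sqrt2\,e^{\lambda^2\Delta^2}.
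$$

Thus neither the height bound in Theorem 3.1(a) nor the constant $K_\lambda$ can be improved.

**Example 6.3 (the constant $4$ is sharp for log-concave components).** Take the nodes $-N,\dots,N$, and let $y$ be $1$ at the node $0$ and zero elsewhere. For $0<q<1$, let $g_1(n)=q^n$ for $n\ge0$ and $g_1(n)=0$ otherwise, and let $g_2(n)=g_1(-n)$.

As $N\to\infty$, both optimal weights tend to $(1-q^2)/(2-q^2)$. The fitted total therefore tends to $2(1+q)/(2-q^2)$, which tends to $4$ as $q\to1$.

On the nodes $0,\dots,N$, the sequence $q^n$ is a limit of multiples of normal functions. Fitting it alone to the same data gives a total that tends to $1+q$ as $N\to\infty$. So for unrestricted normal components on nodes, the best constant is at least $2$.

**Example 6.4 (the weights must be nonnegative).** Let $P$ be the orthogonal projector in $L^2(\mathbb R)$ onto the span of $I$ normal functions of width $1$ with distinct centers. Let the centers tend to $0$. Divided differences with respect to the center then converge to derivatives in $L^1\cap L^\infty$. Hence $P$ converges, in the $L^1$ operator norm, to the projector onto the first $I$ Hermite functions.

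By the theorem of Askey and Wainger [13], the Hermite projectors are not uniformly bounded on $L^p$ when $1\le p<4/3$. Splitting the data into positive and negative parts shows that $\|Py\|_1/\|y\|_1$ is unbounded even for $y\ge0$.

**Example 6.5 (the spacing matters).** Give all nodes equal weight, and prescribe one normal component. Put one node at its center, and cluster $N$ nodes where it has $N^{-1/2}$ times its peak height. Let $y$ be $1$ at the first node and zero at the others. As the cluster shrinks, the sum of the fitted values tends to $(1+\sqrt N)/2$. So Theorem 4.1(a) does not extend to arbitrary nodes.

## 7. Conclusions

With nonnegative weights, the excess of an LS fit by normal functions does not accumulate over components or scales. In the continuous problem the fitted percentages never add up to more than $141.5\%$ of the measured total, and they approach $100\%$ when the error tends to zero. On equally spaced nodes the bound is $143\%$ if every component is at least one spacing wide and has its center at least three widths inside the range. Without those restrictions, the fitted total on the nodes is at most four times the measured total.

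Two optimal constants are not determined here. For unrestricted normal components on equally spaced nodes, the best constant lies between $2$ and $4$. For continuous fits that are stationary in all weights, centers and widths, the best constant for the total weight lies between $\sqrt2\,e^{-1/4}$ and $\sqrt2$. We have shown that it equals the lower value only for $I=1$.

## References

[1] H. Chen, X. Lv, Y. Qiao, Application of gradient descent method to the sedimentary grain-size distribution fitting, J. Comput. Appl. Math. 233 (2009) 1128–1138.

[2] D. Sun, J. Bloemendal, D.K. Rea, J. Vandenberghe, F. Jiang, Z. An, R. Su, Grain-size distribution function of polymodal sediments in hydraulic and aeolian environments, and numerical partitioning of the sedimentary components, Sediment. Geol. 152 (2002) 263–277.

[3] D. Jukić, R. Scitovski, Least squares fitting Gaussian type curve, Appl. Math. Comput. 167 (2005) 286–298.

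[4] D.W. Scott, Parametric statistical modeling by minimum integrated square error, Technometrics 43 (2001) 274–285.

[5] M. Slawski, M. Hein, Non-negative least squares for high-dimensional linear models: consistency and sparse recovery without regularization, Electron. J. Stat. 7 (2013) 3004–3056.

[6] N. Meinshausen, Sign-constrained least squares estimation for high-dimensional regression, Electron. J. Stat. 7 (2013) 1607–1631.

[7] J. Douglas Jr., T. Dupont, L. Wahlbin, Optimal $L_\infty$ error estimates for Galerkin approximations to solutions of two-point boundary value problems, Math. Comp. 29 (1975) 475–483.

[8] A.Yu. Shadrin, The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture, Acta Math. 187 (2001) 59–137.

[9] T. Hangelbroek, F.J. Narcowich, X. Sun, J.D. Ward, Kernel approximation on manifolds II: the $L_\infty$ norm of the $L_2$ projector, SIAM J. Math. Anal. 43 (2011) 662–684.

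[10] N.S. Landkof, Foundations of Modern Potential Theory, Springer, Berlin, 1972.

[11] C. Bennett, R. Sharpley, Interpolation of Operators, Academic Press, Boston, 1988.

[12] R.E. Barlow, F. Proschan, Statistical Theory of Reliability and Life Testing, Holt, Rinehart and Winston, New York, 1975.

[13] R. Askey, S. Wainger, Mean convergence of expansions in Laguerre and Hermite series, Amer. J. Math. 87 (1965) 695–708.
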